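# A Short Proof of the Sum Up Rounding Error Estimate in Mixed-Integer Optimal Control

Claude

*Autonomous unpublished manuscript*

**Summary.** A theorem of Sager, Bock and Diehl states that Sum Up Rounding of a relaxed control with $n$ modes, on a grid of size $\Delta t$, changes the state at time $t$ by at most $(M+Ct)(n-1)\Delta t\,e^{Lt}$. Here the right-hand side of each mode is bounded by $M$ and $C$-Lipschitz in time along the relaxed trajectory, and it is $L$-Lipschitz in the state.

We give a short, self-contained proof with these constants. The integrated control error is measured in the $\ell^1$ norm, where a simple alternative holds: either the norm has not grown since the last grid point, or all components are at most $\Delta t$ in modulus. This observation replaces both rounding theorems of the original paper and halves the constant in the second. It also removes a dimension factor that the original argument leaves unaccounted for.

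## 1 Introduction

Consider the mixed-integer optimal control problem

$$\begin{aligned}
\min_{x,u,v}\quad &\Phi(x(t_\mathrm{f}))\\
\text{s.t.}\quad &\dot x(t)=f(t,x(t),u(t),v(t)),\qquad x(0)=x_0,\\
&0\le c(x(t),u(t)),\qquad u(t)\in\mathcal U,\qquad v(t)\in\{v^1,\dots,v^n\}
\end{aligned}\tag{1}$$

on $[0,t_\mathrm{f}]$. We fix a measurable control $u^*$ with values in $\mathcal U$ and put $f_j(t,z):=f(t,z,u^*(t),v^j)$. The matrix with columns $f_1(t,z),\dots,f_n(t,z)$ is denoted by $A(t,z)$.

A *relaxed control* is a measurable function $\alpha:[0,t_\mathrm{f}]\to[0,1]^n$ with $\sum_j\alpha_j(t)=1$. A *binary control* $\omega$ is a relaxed control with values in $\{0,1\}^n$. It encodes the integer control with $v(t)=v^j$ whenever $\omega_j(t)=1$. We compare absolutely continuous solutions of

$$\dot x(t)=A(t,x(t))\,\alpha(t),\qquad \dot y(t)=A(t,y(t))\,\omega(t)\tag{2}$$

by means of the *integrated control error*

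$$\phi(t):=\int_0^t\big(\alpha(\tau)-\omega(\tau)\big)\,\mathrm d\tau .\tag{3}$$

The main result of Sager, Bock and Diehl [11, Corollary 6] concerns the control $\omega$ that Sum Up Rounding [10] produces from $\alpha$ on a grid of size $\Delta t$. Suppose that every function $t\mapsto f_j(t,x(t))$ is bounded by $M$ and $C$-Lipschitz, that every $f_j$ is $L$-Lipschitz in the state, and that $x(0)=y(0)$. Then

$$\|y(t)-x(t)\|\le (M+Ct)\,(n-1)\,\Delta t\;e^{Lt}.\tag{4}$$

Our purpose is to simplify the proof of (4).

**Proofs in the control literature.** The proof in [11] has an analytic and a combinatorial part. The first bounds the state error by $\phi$, using integration by parts and a variant of Gronwall's lemma. The second shows $\|\phi\|_\infty\le(n-1)\Delta t$ by two contradiction arguments, one for each sign, each going back to the last use of a suitable mode. Componentwise rounding is treated by a separate induction.

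The linear order for a scalar control in a linear system was obtained independently in [8]. Kirches, Lenders and Manns [4] later found the sharp constant $\sum_{k=2}^n1/k$ for the maximum norm by a dynamic programming argument. Vanishing constraints are treated in [7], and convergence under weaker regularity is shown in [6].

**Related work on greedy assignment.** On an equidistant grid, Sum Up Rounding is the greedy algorithm for the chairman assignment problem. Coppersmith et al. [3] proved the harmonic upper bound in that setting, together with the easy lower bound $\phi_j\ge-(1-1/n)\Delta t$. A recent exposition is [2, Theorem 3.1].

Since the $\phi_j$ sum to zero, the lower bound alone yields $\|\phi\|_\infty\le(n-1)\Delta t$. For the $\ell^1$ norm it yields only $2(n-1)^2\Delta t/n$, which misses the constant in (4) for every $n\ge3$. The upper bound rests on a family of estimates for sums of the $\phi_j$ over sets of modes. To reach (4) in that way, one would have to extend these estimates to unequal steps and intermediate times, and then maximize over the size of the set.

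We borrow the argument for the lower bound from [3]. Tracking the total excess over a threshold is a familiar device in cup games, see [5], and the constant $(n-1)/2$ of our Corollary 3 is known for greedy carpool scheduling [1]. We have not found the $\ell^1$ bound of Theorem 2, or its proof, in the literature.

**Relation to the original proof.** The simplification lies in the combinatorial part. We prove $\|\phi\|_1\le(n-1)\Delta t$ by one forward induction, which covers arbitrary grids and all times at once. It uses no backward search, no sets of modes and no harmonic sums, and both rounding theorems of [11] follow from it. The analytic part is a condensed form of the argument in [11].

The $\ell^1$ norm is also the one that (4) calls for. The hypotheses bound the individual columns of $A$, whereas a maximum norm estimate for $\phi$ has to be paired with the row sum norm of $A$. The latter can be $n$ times larger, and this factor is omitted in the proof of [11, Corollary 6]. Our argument shows that the stated constant is correct nevertheless.

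**Outline of the paper.** Section 2 bounds the state error by the control error, and Section 3 bounds the control error. These two sections contain all the work needed for (4). Section 4 recovers the maximum norm results, and Section 5 applies the estimates to problem (1). Section 6 gives two examples, and Section 7 concludes.

## 2 Estimating the state error

Fix any norm $\|\cdot\|$ on the state space and any norm $\|\cdot\|_*$ on $\mathbb R^n$. Matrices carry the induced operator norm. In this section the components of a control need not sum to one.

**Theorem 1** *Let $x,y$ solve (2) for measurable $\alpha,\omega:[0,t_\mathrm f]\to[0,1]^n$, and let $B(t):=A(t,x(t))$ be absolutely continuous. Suppose that, for constants $M,C,L,\epsilon\ge0$ and almost all $t$,*

$$\|B(t)\|\le M,\qquad\|\dot B(t)\|\le C,\qquad\|A(t,y(t))-B(t)\|\le L\|y(t)-x(t)\|,$$

$$\|\omega(t)\|_*\le1,\qquad\|\phi(t)\|_*\le\epsilon .$$

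*Then, for all $t\in[0,t_\mathrm f]$,*

$$\|y(t)-x(t)\|\le\big(\|y(0)-x(0)\|+(M+Ct)\,\epsilon\big)\,e^{Lt}.$$

**Proof.** The function $r:=x-y-B\phi$ is absolutely continuous. Since $\dot\phi=\alpha-\omega$, we have almost everywhere

$$\dot r=\big(B-A(t,y)\big)\,\omega-\dot B\phi,\qquad\text{hence}\qquad\|\dot r\|\le L\|x-y\|+C\epsilon .$$

Put $g(t):=\|r(0)\|+M\epsilon+\int_0^t\|\dot r\|\,\mathrm d\tau$. Then $\|x-y\|\le\|r\|+M\epsilon\le g$, and so $\dot g\le Lg+C\epsilon$. It follows that $\frac{\mathrm d}{\mathrm dt}(e^{-Lt}g)\le C\epsilon$, and integration gives $g(t)\le(g(0)+C\epsilon t)e^{Lt}$. As $r(0)=x(0)-y(0)$, this proves the claim. ■

With the maximum norm on both spaces this is [11, Theorem 2], where the standing smoothness assumption makes $B$ absolutely continuous. Subtracting $B\phi$ is the differential form of the integration by parts used there. It is also the usual change of variables in averaging theory [12].

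## 3 Estimating the control error of Sum Up Rounding

Let $0=t_0<t_1<\dots<t_m=t_\mathrm f$ and $\Delta t:=\max_i(t_{i+1}-t_i)$. For $i=0,\dots,m-1$ in turn, Sum Up Rounding computes the scores

$$\hat p_{j,i}:=\int_0^{t_{i+1}}\alpha_j\,\mathrm d\tau-\int_0^{t_i}\omega_j\,\mathrm d\tau,\qquad j=1,\dots,n.\tag{5}$$

It selects a mode $a$ of largest score and sets $\omega$ equal to the $a$-th unit vector on $[t_i,t_{i+1})$. The last interval is taken to include $t_\mathrm f$. In [11] ties go to the smallest index, but the following result holds for any choice.

**Theorem 2** *Let $\alpha$ be a relaxed control and let $\omega$ be obtained from it by Sum Up Rounding. Then, for all $t\in[0,t_\mathrm f]$,*

$$\min_j\phi_j(t)\ge-\Delta t\qquad\text{and}\qquad\|\phi(t)\|_1\le(n-1)\,\Delta t .$$

**Proof.** Both claims hold at time $0$. Assume that they hold at $t_i$. Let $t\in[t_i,t_{i+1}]$, and let $a$ be the mode selected for this interval. Each difference

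$$\hat p_{j,i}-\phi_j(t)=\int_{t_i}^t\omega_j\,\mathrm d\tau+\int_t^{t_{i+1}}\alpha_j\,\mathrm d\tau$$

lies in $[0,\Delta t]$. Therefore

$$\phi_j(t)\le\hat p_{j,i}\le\hat p_{a,i}\le\phi_a(t)+\Delta t\qquad\text{for all }j.\tag{6}$$

The components of $\phi$ always sum to zero. So some $\phi_j(t)$ is nonnegative, and (6) gives $\phi_a(t)\ge-\Delta t$. The components other than $\phi_a$ do not decrease on the interval. This proves the first claim. For the second we look at the sign of $\phi_a(t)$.

Suppose $\phi_a(t)\ge0$. Since time $t_i$ the other components have gained a total amount $d\ge0$, and $\phi_a$ has lost $d$ without becoming negative. Thus $|\phi_a|$ has dropped by $d$, while the other moduli together have grown by at most $d$. Hence $\|\phi(t)\|_1\le\|\phi(t_i)\|_1\le(n-1)\Delta t$.

Suppose $\phi_a(t)<0$. Then $\phi_b(t)>0$ for some $b$, and (6) gives

$$|\phi_a(t)|+|\phi_b(t)|=\phi_b(t)-\phi_a(t)\le\Delta t .$$

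The remaining $n-2$ components lie in $[-\Delta t,\Delta t]$, by the first claim and (6). Hence $\|\phi(t)\|_1\le(n-1)\Delta t$. ■

## 4 Specialization to the maximum norm

This section is not needed for (4). Part (a) below is [11, Theorem 5] with half the constant, and part (b) is [11, Theorem 3].

**Corollary 3**

*(a) In the setting of Theorem 2, $\|\phi(t)\|_\infty\le\frac12(n-1)\Delta t$ for all $t$.*

*(b) Let $\alpha:[0,t_\mathrm f]\to[0,1]^n$ be measurable, with no condition on $\sum_j\alpha_j$. On $[t_i,t_{i+1})$ set $\omega_j=1$ if $\hat p_{j,i}\ge\frac12(t_{i+1}-t_i)$, and $\omega_j=0$ otherwise. Then $\|\phi(t)\|_\infty\le\frac12\Delta t$ for all $t$.*

**Proof.** (a) From $\phi_j=-\sum_{k\ne j}\phi_k$ we get $2|\phi_j|\le\|\phi\|_1$.

(b) Fix $j$ and consider the two-mode controls $(\alpha_j,1-\alpha_j)$ and $(\omega_j,1-\omega_j)$. Their scores (5) are $\hat p_{j,i}$ and $t_{i+1}-t_i-\hat p_{j,i}$. The threshold rule selects a mode of largest score, so (a) applies with two modes. ■

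## 5 Application to the control problem

We can now prove the main result of [11]. The norm on the state space remains arbitrary.

**Corollary 4** *Let $\alpha$ be a relaxed control, and let $\omega$ be obtained from it by Sum Up Rounding on any grid. Let $x,y$ solve (2) on $[0,t_\mathrm f]$ with $x(0)=y(0)=x_0$. Suppose that each function $t\mapsto f_j(t,x(t))$ is absolutely continuous and that, for constants $M,C,L\ge0$, all $j$ and almost all $t$,*

$$\|f_j(t,x(t))\|\le M,\qquad\Big\|\frac{\mathrm d}{\mathrm dt}f_j(t,x(t))\Big\|\le C,$$

$$\|f_j(t,y(t))-f_j(t,x(t))\|\le L\|y(t)-x(t)\| .$$

*Then $\omega$ is a binary control with at most $m-1$ switches, and for all $t\in[0,t_\mathrm f]$*

$$\|y(t)-x(t)\|\le(M+Ct)\,(n-1)\,\Delta t\;e^{Lt}.$$

**Proof.** The first assertion holds by construction. Take $\|\cdot\|_*=\|\cdot\|_1$. Then $\|\omega(t)\|_*=1$, and the operator norm of a matrix is the largest norm of its columns. By Theorem 2, we may apply Theorem 1 with $\epsilon=(n-1)\Delta t$. ■

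**Remark 5** In [11] the functions $t\mapsto f_j(t,x(t))$ are assumed to be differentiable, with derivative bounded by $C$ almost everywhere. This implies our hypothesis, because a function that is differentiable at every point of a compact interval and has an integrable derivative is absolutely continuous [9, Theorem 7.21].

For the componentwise rule, Theorem 1 and Corollary 3(b) give (4) with the factor $1/2$ of [11] in place of $n-1$. In that case both spaces carry the maximum norm, and $M,C,L$ refer to the row sum norm of $A$.

**Remark 6** A comment following [11, Corollary 6] also admits controls $u^*$ with finitely many discontinuities. The linear order survives in this case, but (4) can fail as written, see Section 6.

Suppose that $B$ is absolutely continuous except for finitely many jumps, whose operator norms add up to $J$, and keep the other assumptions. In the proof of Theorem 1, the norms of the jumps of $r$ then add up to at most $J\epsilon$. Adding $J\epsilon$ to $g$ restores the inequality $\|x-y\|\le g$, and the rest of the proof is unchanged. Thus (4) holds with $M+J$ in place of $M$.

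The consequences drawn in [11, Corollaries 8 and 12] follow in the same way as there. We make the required uniformity of the constants explicit.

**Corollary 7** *Fix $\alpha$ and $x$, and let the assumptions of Corollary 4 hold with the same constants for all grids. If $\Phi$ and $c$ are continuous, then as $\Delta t\to0$*

$$\Phi(y(t_\mathrm f))\to\Phi(x(t_\mathrm f)),\qquad c(y(t),u^*(t))\to c(x(t),u^*(t))\quad\text{for every }t.$$

*If $u^*$ is bounded, the second limit is uniform in $t$.*

**Proof.** By Corollary 4, $y\to x$ uniformly. The limits follow from continuity, and the last assertion from the uniform continuity of $c$ on compact sets. ■

Let $X$ be the set of states reachable from $x_0$ at time $t_\mathrm f$ with relaxed controls. Let $Y$ be the corresponding set for binary controls that are constant on the grid intervals.

**Corollary 8** *Suppose that every relaxed control determines a unique trajectory from $x_0$ on $[0,t_\mathrm f]$, and that the assumptions of Corollary 4 hold for all of them with the same constants. Then the Hausdorff distance satisfies*

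$$d_\mathrm H(X,Y)\le(M+Ct_\mathrm f)\,(n-1)\,e^{Lt_\mathrm f}\,\Delta t .$$

**Proof.** We have $Y\subseteq X$. For each point of $X$, Corollary 4 provides a point of $Y$ within the stated distance. ■

The same bound holds for the set reachable with all measurable binary controls, since that set lies between $Y$ and $X$.

## 6 Examples

Both examples have a scalar state with $x_0=0$ and an equidistant grid. Ties go to the smallest index.

The first example concerns the dependence on $n$. Let $n=2k$, $t_\mathrm f=k\Delta t$ and $\alpha_j\equiv1/n$. Put $f_j\equiv1$ for $j\le k$ and $f_j\equiv-1$ for $j>k$. Then $M=1$, $C=L=0$ and $x\equiv0$. Sum Up Rounding selects the modes $1,\dots,k$ in this order, so

$$|y(t_\mathrm f)-x(t_\mathrm f)|=\tfrac n2\,\Delta t .$$

Hence the factor $n-1$ in (4) is sharp for $n=2$, and for even $n$ it cannot be lowered below $n/2$. In the same example $\|\phi(t)\|_\infty\le\Delta t$ throughout. This shows that a maximum norm bound on $\phi$, including the harmonic one, cannot in general serve as $\epsilon$ when $M$ and $C$ bound the individual modes.

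The second example concerns Remark 6. Let $n=2$, $t_\mathrm f=2\Delta t$ and $\alpha\equiv(\frac12,\frac12)$. Put $f_1=u^*$ and $f_2=-u^*$, where $u^*=1$ on the first interval and $u^*=-1$ on the second. The inequalities in Corollary 4 hold almost everywhere with $M=1$ and $C=L=0$, but absolute continuity fails. The modes $1$ and $2$ are selected in turn, so $x\equiv0$ and $y(t_\mathrm f)=2\Delta t$. This is twice the right-hand side of (4), so the jumps must enter the constant.

## 7 Conclusions

The rounding rule enters the error estimate of Sager, Bock and Diehl only through inequality (6): no component of the integrated error exceeds that of the selected mode by more than $\Delta t$. The sign of the selected component then gives the $\ell^1$ bound, and one differential inequality carries it over to the states.

For right-hand sides that are bounded and Lipschitz as in Corollary 4, this proves the estimate with its original constant, for every grid, every tie-breaking rule and every norm on the state space. The argument does not give the sharp harmonic constant for the maximum norm [3, 4], which the state estimate does not need.
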